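# SHARP CONTRAST ASYMPTOTICS FOR TRUNCATED REGULARIZATION IN CT RECONSTRUCTION OF IMAGES WITH SMOOTH EDGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated potentials are used in X-ray computed tomography (CT) because they are expected to leave edge contrasts unchanged. We determine how far this is true for global minimizers of the box-constrained model in its planar continuum form. The true image is piecewise constant, with disjoint smooth edges and gray values inside the box. The potential is concave and dominates a multiple of $t^p$, $p<1$, near zero. The fidelity weight $\alpha$ tends to infinity, and the noise has norm $O(1/\alpha)$. For operators of smoothing order $s\le 1/2$, the reconstructed contrasts agree up to $o(1/\alpha)$ with those of an oracle that knows the edges if and only if the potential is flat from the smallest contrast on. For every $s\in(1/2,3/2)$ there is a blur for which this fails, so CT is the borderline case. For complete noise-free CT data we obtain an explicit two-term expansion of the contrasts. It shows that truncation turns the contrast loss of a convex object, of order $1/\alpha$, into an overshoot of order $1/(\alpha\log\alpha)$. The same error bound holds with only $\alpha^\gamma$ equispaced views, for any $\gamma>0$, and its order is attained by a disk.

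## 1. Introduction

X-ray computed tomography recovers an attenuation image $u^\dagger$ from data
$$g=Au^\dagger+\varepsilon,$$
where $A$ is a projection operator and $\varepsilon$ is noise. Tissues and materials are identified by their gray values. A reconstruction should therefore reproduce the size of each jump, called its contrast, as well as its position.

Total variation (TV) regularization fails in this respect. In denoising, it lowers the contrast of a simple feature in proportion to its perimeter-to-area ratio [16]. Wu, Liu and Wen [18] showed that convex potentials and most nonconvex ones share this defect. Their remedy is to make the potential constant beyond a threshold $\tau$; see also [8, 14]. The same principle underlies the oracle property of Fan and Li [6] in statistics. Wang, Wu and Gao [17] brought truncation to sparse-view CT and combined it with a box constraint. They obtained very good reconstructions, but left open how exactly the reconstructed contrasts depend on the truncation.

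The known results do not answer this question. Theorem 6.1 of [18] gives exact recovery of a two-valued discrete signal from noise-free data. It requires $A^TA$ to be invertible, and its threshold involves the number of jumps divided by the smallest eigenvalue of $A^TA$. It thus excludes underdetermined problems and degenerates as the grid is refined. Recent conditions for a datum to be its own minimizer are one-dimensional [10], and the recent evidence on contrasts in [12] is numerical. For Mumford–Shah type models with indirect data, convergence under vanishing noise is known [9, 15]. Finer descriptions of the low-noise limit are available for TV [4, 5], where they rely on convexity.

In this paper, we answer the question asymptotically for the continuum form of the model in [17]. A flat potential exerts no force on the gray values, but it still penalizes the length of the edges. The edges therefore move, and the gray values change to compensate. Moving an edge by $h$ changes the CT data by a squared norm of order $h^2\log(1/h)$, and this logarithm is exactly what truncation gains.

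We work with global minimizers, non-Lipschitz potentials, images with disjoint smooth edges, and noise of norm $O(1/\alpha)$ as $\alpha\to\infty$. The precise conditions are Assumptions 1 and 2. Our contributions are the following.

- For operators of smoothing order $s\le1/2$, truncation is necessary and sufficient for the contrasts to equal, to first order, the least squares contrasts computed with known edges. The bound $1/2$ is sharp (Theorem 2.2).
- The same holds for CT with $K\ge\alpha^\gamma$ equispaced views. Without noise, the error of a truncated model is $O(1/(\alpha\log\alpha))$, and this order is attained (Theorem 2.3).
- For complete CT data with noise $O(1/(\alpha\log\alpha))$, we compute the first two terms of the contrast error (Theorem 2.4). In particular, no potential in our class preserves the contrast of a convex object exactly.

The proofs use no regularity theory for minimizers. They adapt the calibration method [1], calibrating fields whose length drops quadratically away from the interface [7], and the source condition argument of [3]. The logarithm is the classical one in the Coulomb energy of a thin wire.

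Section 2 states the model and the results. Section 3 studies the regularizer and general operators, and section 4 treats CT. Section 5 concludes the paper. Two technical lemmas are proved in the appendix.

## 2. The model and the main results

**2.1. Basic notation.** Let $\Omega\subset\mathbb R^2$ be bounded and open. Functions on $\Omega$ are extended by zero. We write $\|\cdot\|_r$ for the $L^r$ norm, $H^s$ for $H^s(\mathbb R^2)$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of the data space. Integrals over curves and jump sets are taken with respect to the length measure $\mathcal H^1$.

For $u\in SBV(\mathbb R^2)$, let $J_u$ be the jump set, $u^-<u^+$ the traces, $[u]=u^+-u^-$, and $n_u$ the normal pointing towards $u^+$. We refer to [2] for the chain rule, the coarea formula and the relative isoperimetric inequality.

Let $Rw(\vartheta,\sigma)$ be the integral of $w$ over the line $x\cdot(\cos\vartheta,\sin\vartheta)=\sigma$. Its data space is $L^2([0,\pi)\times\mathbb R)$. With $U^w(x)=\int w(x')|x-x'|^{-1}dx'$, we have [13]
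$$\langle Rw,Rw'\rangle=\int wU^{w'},\qquad \|Rw\|^2=\frac1{2\pi}\int\frac{|\widehat w(\xi)|^2}{|\xi|}\,d\xi. \tag{1}$$
The sparse-view operator $R_K$ keeps the angles $\vartheta_j=j\pi/K$, with
$$\|R_Kw\|^2=\frac\pi K\sum_{j=0}^{K-1}\|Rw(\vartheta_j,\cdot)\|_2^2 .$$

A linear operator $A$ from $L^2(\Omega)$ to a Hilbert space has *order* $s\ge0$ if $\|Aw\|$ is equivalent to $\|w\|_{H^{-s}}$. The identity has order $0$, and $R$ has order $1/2$ [13].

**2.2. The model.** Fix $l_1\le0<l_2$ and let
$$\mathcal U=\{u\in SBV(\mathbb R^2):\ \nabla u=0\text{ a.e.},\ u=0\text{ outside }\Omega,\ l_1\le u\le l_2\}.$$
We consider
$$\min_{u\in\mathcal U}\ F(u):=\Phi(u)+\frac\alpha2\|Au-g\|^2,\qquad \Phi(u):=\int_{J_u}\varphi([u]). \tag{2}$$
This is the model of [17], with the sum over pixels replaced by an integral over edges. The integral over $J_u\cap B$ is denoted by $\Phi(u;B)$.

**Assumption 1.** The potential $\varphi:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $\varphi(0)=0$. Moreover, $\varphi(t)\ge ct^p$ on $[0,1]$ for some $c>0$ and $0<p<1$.

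Examples are $t^p$, the truncated potential $\min(t,\tau)^p$ of [17], and the Potts potential $1_{t>0}$. Increasing $p$ if necessary, we assume $p>1/2$. Minimizers of (2) exist by Ambrosio's compactness and lower semicontinuity theorems [2, Theorems 4.7 and 4.8].

**Assumption 2.** (a) We have $u^\dagger=\sum_{i=1}^mt_i1_{D_i}$ with $t_i\ne0$. The $D_i$ are Jordan domains, possibly nested, with closures in $\Omega$ and pairwise disjoint $C^\infty$ boundaries $\Gamma_i$.

(b) Let $E_0,\dots,E_m$ be the components of the complement of $\Gamma=\bigcup_i\Gamma_i$, with $E_0$ unbounded. The values of $u^\dagger$ on $E_1,\dots,E_m$ lie in $(l_1,l_2)$.

(c) The potential $\varphi$ is $C^2$ near each $|t_i|$.

For $z\in\mathbb R^m$ put $u_z=\sum_iz_i1_{D_i}$. These are exactly the functions that are constant on each $E_j$ and vanish on $E_0$. Let $n$ be the outer normal of $D_i$, and let $\kappa$ be the curvature of $\Gamma_i$, positive for a disk.

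**Definition 2.1.** The *contrast vector* $t(u)$ of $u\in\mathcal U$ is the vector $z$ for which $u_z$ equals the lower median of $u$ on each $E_j$, $j\ge1$. The *oracle contrast vector* $t^o$ is the minimizer of $z\mapsto\|Au_z-g\|$.

Throughout, $\hat u$ is any global minimizer of (2), and $\hat t=t(\hat u)$. The use of medians is immaterial. We shall see that $\hat u-u_{\hat t}$ has $L^1$ norm $O(\alpha^{-1/p})$ on every set at positive distance from $\Gamma$. Means over fixed regions of interest away from the edges therefore obey the same asymptotics.

**2.3. Main results.** Assumptions 1 and 2 hold in all statements, and
$$\|\varepsilon\|\le\delta\le C_0/\alpha,\qquad \alpha\to\infty .$$
This includes the usual parameter choice $\alpha\sim1/\delta$. All estimates are uniform in the noise and in the choice of minimizer. Define
$$G_{ij}=\langle A1_{D_i},A1_{D_j}\rangle,\qquad a_i=\operatorname{sign}(t_i)\,\varphi'(|t_i|)\,|\Gamma_i|,\qquad k=\frac{\varphi(|t_i|)}{t_i}\,\kappa\ \text{ on }\Gamma_i .$$
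Thus $a$ and $k$ are the first variations of $\Phi$ with respect to the contrasts and the edges.

**Theorem 2.2.** *Let $A$ be a fixed operator of order $s$.*

*(a) If $s\le1/2$, then*
$$\hat t-t^o=-\frac{G^{-1}a}{\alpha}+o\Big(\frac1\alpha\Big).$$
*Hence $\hat t-t^o=o(1/\alpha)$ if and only if $\varphi$ is constant on $[\min_i|t_i|,\infty)$.*

*(b) Let $1/2<s<3/2$ and $\varepsilon=0$. Let $V$ be the space of distributions in $H^{-s}$ supported on $\Gamma$, and extend $A$ to $V$ by continuity. Let $\nu_i$ minimize $\|A(1_{D_i}-\nu)\|$ over $\nu\in V$. Then*
$$\alpha(\hat t-t)\to\tilde G^{-1}(\tilde b-a),$$
*where $\tilde G_{ij}=\langle A(1_{D_i}-\nu_i),A(1_{D_j}-\nu_j)\rangle$ and $\tilde b_i=\nu_i(k)$. If $A=(1-\Delta)^{-s/2}$, $u^\dagger$ is a disk of contrast $t>0$, and $\varphi'(t)=0$, this limit is positive.*

**Theorem 2.3.** *Fix $\gamma>0$. Let $A=R_K$ with $K\ge\alpha^\gamma$, or let $A=R$. Then, uniformly in $K$,*
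$$\Big|\hat t-t^o+\frac{G^{-1}a}{\alpha}\Big|\le C\Big(\frac1{\alpha\log\alpha}+\frac{\delta}{\sqrt{\log\alpha}}\Big).$$
*If $u^\dagger$ is a disk of contrast $t>0$, $\varphi'(t)=0$ and $\varepsilon=0$, then also $\hat t-t\ge c/(\alpha\log\alpha)$ for some $c>0$.*

**Theorem 2.4.** *Let $A=R$ and $\delta\le C_0/(\alpha\log\alpha)$. Put*
$$U_i=U^{1_{D_i}},\qquad f_0=k-\sum_i(G^{-1}a)_iU_i,\qquad b_i=\int_\Gamma f_0U_i .$$
*Then*
$$\hat t=t^o-\frac{G^{-1}a}{\alpha}+\frac{G^{-1}b}{2\alpha\log\alpha}+O\Big(\frac1{\alpha(\log\alpha)^{5/4}}\Big). \tag{3}$$
*Moreover, for every Lipschitz function $f$,*
$$\int f\,(\hat u-u_{\hat t})=-\frac1{2\alpha\log\alpha}\int_\Gamma f_0f+O\Big(\frac1{\alpha(\log\alpha)^{5/4}}\Big). \tag{4}$$

If $\varphi$ is truncated below the smallest contrast, then $a=0$ and $f_0=k$. In that case (4) says, in a weak sense, that $\Gamma_i$ moves inwards by $\varphi(|t_i|)\kappa/(2t_i^2\alpha\log\alpha)$.

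**Corollary 1.** *Let $A=R$, $\varepsilon=0$ and $u^\dagger=t1_D$, with $D$ convex and $t>0$. If $\varphi'(t)>0$, then $\hat t-t$ is negative and of order $1/\alpha$. If $\varphi'(t)=0$, it is positive and of order $1/(\alpha\log\alpha)$. For a disk of radius $r$, the two cases give respectively*
$$\hat t-t\sim-\frac{3\varphi'(t)}{8r^2\,\alpha},\qquad\qquad \hat t-t\sim\frac{3\varphi(t)}{4t\,r^2\,\alpha\log\alpha}.$$

*Proof.* Apply (3). In the first case $a>0$. In the second, $a=0$ and $b>0$, because $\kappa\ge0$, $\int_\Gamma\kappa=2\pi$ and $U_1>0$. For the disk, $G=16\pi r^3/3$ and $U_1=4r$ on $\Gamma$. ∎

## 3. Properties of the regularizer and of the minimizers

From now on, $C$ and $c$ denote positive constants independent of $\alpha$, and
$$\lambda=\frac1\alpha,\qquad L=\log\alpha,\qquad q=\frac1p,\qquad \theta=\frac{q-1}{2q+1}.$$

**3.1. A first variation inequality.** Let $d=\operatorname{dist}(\cdot,\Gamma)$, and let $r_i$ be the signed distance to $\Gamma_i$, positive outside $D_i$. Fix $\rho_0>0$ so small that:

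- the tubes $T_i=\{|r_i|<2\rho_0\}$ have disjoint closures in $\Omega$;
- the normal coordinates $x=y+rn(y)$, $y\in\Gamma$, are smooth on these closures, with Jacobian $1+r\kappa(y)\in[1/2,2]$;
- $|E_j\cap\{d>\rho_0\}|\ge\frac34|E_j|$ for $j\ge1$.

Choose $\zeta\in C_c^\infty(-2\rho_0,2\rho_0)$ with $\zeta(0)=1$ and $0\le\zeta(r)\le1-cr^2$ on that interval. Set
$$X_i=\zeta(r_i)\nabla r_i,\qquad k_z=\sum_i\frac{\varphi(|z_i|)}{z_i}\operatorname{div}X_i .$$
Since $\operatorname{div}X_i=\kappa$ on $\Gamma_i$, the smooth function $k_t$ extends $k$. We denote it by $k$ as well.

**Proposition 1.** *There is $c_1>0$ with the following property. Let $u\in\mathcal U$ satisfy $\|u-u^\dagger\|_1\le c_1$ and $\Phi(u)\le\Phi(u^\dagger)+c_1$. Put $z=t(u)$ and $e=u-u_z$, and let $c_i^-<c_i^+$ be the values of $u_z$ in $T_i$. Then there is a number $\mathcal E$ with*
$$0\le\mathcal E\le\Phi(u)-\Phi(u_z)+C\|e\|_1$$
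*such that, for $0<\rho\le\rho_0\le\rho'\le2\rho_0$:*

*(a)* $\ \Phi(u)\ge\Phi(u_z)+\int k_ze+\mathcal E/2$;

*(b)* $\ \int_{\{d>\rho\}}|e|\le C(\mathcal E/\rho^2)^q$ *and* $\|e\|_1\le C\mathcal E^\theta$;

*(c)* $\ \int_{J_u\cap T_i}\omega\,\varphi([u])\le C\mathcal E$, *where* $\omega=|u^+-c_i^+|+|u^--c_i^-|$;

*(d)* $\ \Phi(u;\{|r_i|<\rho'\})=\varphi(|z_i|)|\Gamma_i|+O(\mathcal E^\theta)$;

*(e)* $\ \int_{J_u}\min(d/\rho,1)\,\varphi([u])\le\mathcal E+C\|e\|_1/\rho$.

*Proof.* By the definition of a median, $|z-t|\le Cc_1$. Let $\Pi_i$ be the projection of $\mathbb R$ onto $[c_i^-,c_i^+]$. Put $S_i=\varphi(|z_i|)/|z_i|$ and $Y_i=-\operatorname{sign}(z_i)X_i$. Integration by parts gives
$$S_i\int Y_i\cdot D(\Pi_iu)=\varphi(|z_i|)|\Gamma_i|+\frac{\varphi(|z_i|)}{z_i}\int(\Pi_iu-u_z)\operatorname{div}X_i . \tag{5}$$
Define
$$\mathcal E=\Phi(u)-\sum_iS_i\int Y_i\cdot D(\Pi_iu).$$
Since $|\Pi_iu-u_z|\le|e|$ in $T_i$, we have $\mathcal E=\Phi(u)-\Phi(u_z)+O(\|e\|_1)$. In particular $\mathcal E\le Cc_1$.

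*Step 1: the density of $\mathcal E$.* The number $\mathcal E$ is an integral over $J_u$. Outside the tubes its density is $\varphi([u])$. In $T_i$ it is
$$\varphi([u])\,(1-\varkappa\,Y_i\cdot n_u),\qquad \varkappa=\frac{S_i[\Pi_iu]}{\varphi([u])}.$$
By concavity, $x/\varphi(x)$ is nondecreasing. Its derivative at $|t_i|$ is positive. Otherwise the tangent to $\varphi$ there would pass through the origin, contradicting $\varphi(x)\ge cx^p$. Since $[\Pi_iu]\le\min([u],|z_i|)$, it follows that
$$0\le\varkappa\le1-c\,(|z_i|-[\Pi_iu]).$$
The density in $T_i$ is therefore at least
$$\varphi([u])\max\big\{c\,(|z_i|-[\Pi_iu]),\ 1-(Y_i\cdot n_u)_+\big\}. \tag{6}$$
Hence $\mathcal E\ge0$ and $\Phi(u;\{d\ge\rho\})\le C\mathcal E/\rho^2$.

*Step 2: away from the edges.* Let $E=E_j\cap\{d>\rho\}$, intersected with a fixed large disk if $j=0$. For each $j$, these domains are uniformly bi-Lipschitz equivalent, so the relative isoperimetric inequality holds in them with one constant. For $x>0$, the area $M(x)$ of $\{e>x\}\cap E$ is at most $\frac23|E|$. The coarea formula gives
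$$xM(2x)^{1/2}\le C\int_x^{2x}\operatorname{Per}(\{e>x'\};E)\,dx'\le C\int_{J_u\cap E}\min([u],x)\le Cx^{1-p}\frac{\mathcal E}{\rho^2}.$$
So $M(2x)\le C\min\{1,(\mathcal E/\rho^2)^2x^{-2p}\}$. We integrate in $x$, using $2p>1$, and argue likewise for $-e$. This proves the first bound in (b).

If $\mathcal E=0$, it follows that $e=0$, and all claims are clear. Otherwise take $\rho=\mathcal E^\theta$, for which $(\mathcal E/\rho^2)^q=\mathcal E^{1+\theta}$. Since $e$ is bounded, the second bound in (b) follows.

*Step 3: values outside $[c_i^-,c_i^+]$.* In $T_i$ let $v=u-\Pi_iu$. This is a nondecreasing 1-Lipschitz function of $u$, and $|v|\le|e|$. By (6) and $[v]\le[u]\le C\varphi([u])$,
$$|Dv|(T_i)=\int_{J_u\cap T_i}[v]\,(1-Y_i\cdot n_u)-\int v\operatorname{div}Y_i\le C\mathcal E+C\|v\|_{L^1(T_i)}.$$
Shifting by $2\rho$ along the normals gives
$$\int_{\{|r_i|<\rho\}}|v|\le C\int_{\{\rho<r_i<3\rho\}}|v|+C\rho\,|Dv|(T_i).$$
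Take $\rho=\mathcal E^\theta$, which is small, and use Step 2. We obtain
$$\|v\|_{L^1(T_i)}\le C\mathcal E^{1+\theta},\qquad |Dv|(T_i)\le C\mathcal E. \tag{7}$$

*Step 4: the remaining claims.* Inserting $\Pi_iu-u_z=e-v$ in (5) and using (7) proves (a).

If $[\Pi_iu]>0$, then $\omega=(|z_i|-[\Pi_iu])+[v]$. If $[\Pi_iu]=0$, then $\omega\le C|z_i|$. So (6) and (7) prove (c).

The left side of (5) differs from $\Phi(u;T_i)$ by at most $\mathcal E$, and $\Phi(u;\{d\ge\rho_0\})\le C\mathcal E$. Together with (b), this proves (d).

Finally, replace $\zeta$ by $(1-|r|/\rho)_+$ in (5) and in Step 1. Then $|\operatorname{div}X_i|\le C/\rho$, so the left side of (e) is at most $\Phi(u)-\Phi(u_z)+C\|e\|_1/\rho$. This proves (e). ∎

**3.2. Two families of competitors.** We first change one contrast of $u$ while keeping its edges.

**Lemma 3.1.** *Let $u$ be as in Proposition 1, with $c_1$ small enough. For each $i$ and each $|\eta|\le c_1$ there is $u'\in\mathcal U$ such that*
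$$\Phi(u')\le\Phi(u)+\eta a_i+C|\eta|(\mathcal E^\theta+|z-t|)+C\mathcal E^q,$$
$$\|u'-u-\eta1_{D_i}\|_2\le C|\eta|\,\mathcal E^{\theta/2}.$$

*Proof.* Fix a small $b_0>0$ and a Lipschitz function $\chi:\mathbb R\to[0,1]$. We require $\chi=1$ within $2b_0$ of the value of $u^\dagger$ just inside $\Gamma_i$, and $\chi=0$ within $2b_0$ of the value just outside. We may assume $c_1\le b_0$ and $|u_z-u^\dagger|\le b_0$. Then $\chi(u)=1_{D_i}$ on $T_i\cap\{|e|\le b_0\}$.

By Proposition 1(b) and Fubini's theorem, there is $\rho'\in(\rho_0,2\rho_0)$ such that $u$ is approximately continuous $\mathcal H^1$-a.e. on $\{|r_i|=\rho'\}$, and these two curves meet $\{|e|>b_0\}$ in length at most $C\mathcal E^q$. Put $\Theta=\chi(u)$ on $\{|r_i|<\rho'\}$ and $\Theta=1_{D_i}$ elsewhere.

Let $u'$ be $u+\eta\Theta$ clipped to $[l_1,l_2]$. Clipping does not increase $\Phi$. On $\{|e|\le b_0\}$ we have $u'=u+\eta1_{D_i}$, by Assumption 2(b). The complement of this set has area at most $C\mathcal E^\theta$, which proves the second estimate.

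The jumps created on $\{|r_i|=\rho'\}$ cost at most $C\mathcal E^q$. The jumps in $\{|r_i|>\rho'\}$ do not grow. In $\{|r_i|<\rho'\}$, we claim that the density $\varphi([u])$ increases by at most
$$\varphi([u])\Big(\eta\operatorname{sign}(t_i)\frac{\varphi'(|t_i|)}{\varphi(|t_i|)}+C|\eta|\,(\omega+|z-t|)\Big).$$

*Case 1: $\omega\le b_0$.* The jump becomes $[u]+\eta\operatorname{sign}(t_i)$. The claim follows from concavity and the Lipschitz continuity of $\varphi'/\varphi$ near $|t_i|$.

*Case 2: $\omega>b_0$.* The jump is multiplied by at most $1+C|\eta|$. By concavity, so is the density. The claim follows after enlarging $C$.

Integrating the claim and using Proposition 1(c) and (d) gives the first estimate. ∎

Next we move the edges. Given $\nu\in C^\infty(\Gamma)$, $z$ near $t$ and a small $h>0$, replace each $\Gamma_i$ in $u_z$ by the curve $y+h\nu(y)n(y)/z_i$. Write the resulting element of $\mathcal U$ as $u_z+e^h$. The first variation of length gives
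$$\Phi(u_z+e^h)=\Phi(u_z)+h\int_\Gamma k_z\nu+O(h^2). \tag{8}$$
For continuous $f$, normal coordinates give
$$\int fe^h=h\int_0^1\!\!\int_\Gamma\nu(y)\,f(y+rn(y))\,(1+r\kappa(y))\,d\mathcal H^1(y)\,d\sigma,\qquad r=\frac{\sigma h\nu(y)}{z_i}. \tag{9}$$
By (9) and the trace theorem, $e^h/h$ is bounded in $H^{-s}$ for every $s>1/2$. It converges in distributions to $\nu\mathcal H^1|_\Gamma$. By compact embedding, it converges strongly in each of these spaces.

**3.3. Some properties of the minimizers.** In this subsection, $A$ is either a fixed operator of order $s$, or $R_K$ with $K\ge\alpha^\gamma$. In the second case we put $s=1/2$. These operators are uniformly bounded on $L^2(\Omega)$.

**Lemma 3.2.** *There is an integer $n_0\ge s$ such that, for $w\in L^2(\Omega)$ and $f\in C_c^\infty(\mathbb R^2)$,*
$$\Big|\int fw\Big|\le C\|f\|_{H^s}\|Aw\|+C\lambda^2\|f\|_{H^{n_0}}\|w\|_1 . \tag{10}$$

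The proof is in Appendix 6.1. Testing $u_z$ against functions supported in the $E_j$ shows that $G^{-1}$ is uniformly bounded. Hence $|t^o-t|\le C\lambda$.

**Proposition 2.** *For large $\alpha$, Proposition 1 applies to $\hat u$. With $e=\hat u-u_{\hat t}$,*
$$\|Ae\|+|\hat t-t|+\mathcal E\le C\lambda, \tag{11}$$
$$G(\hat t-t^o)=-\lambda a-\big(\langle Ae,A1_{D_i}\rangle\big)_{i=1}^m+O(\lambda^{1+\theta/2}). \tag{12}$$

*Proof.* Put $w=\hat u-u^\dagger$ and $N=\|Aw\|$. From $F(\hat u)\le F(u^\dagger)$,
$$\tfrac12N^2+\lambda\big(\Phi(\hat u)-\Phi(u^\dagger)\big)\le\delta N. \tag{13}$$
Thus $N\to0$ and $\Phi(\hat u)\le\Phi(u^\dagger)+C\lambda$. The functions $w$ are bounded in $BV$, and they tend to zero in distributions by (10). So $w\to0$ in $L^1$, Proposition 1 applies, and $\mathcal E\to0$.

Use (10) with functions of integral one supported in $E_j\cap\{d>\rho_0\}$. Together with Proposition 1(b), this gives
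$$|\hat t-t|\le C(N+\lambda^2+\mathcal E^q).$$
By (10) with $f=\operatorname{div}X_i$, the same bound holds for $|\int k_{\hat t}\,e|$. Proposition 1(a) and (13) now yield
$$\tfrac12N^2+\tfrac12\lambda\mathcal E\le C\lambda(N+\lambda^2+\mathcal E^q).$$
Since $q>1$, the last term can be absorbed. This proves $N\le C\lambda$ and (11).

Next compare $\hat u$ with the function $u'$ of Lemma 3.1. We get
$$0\le\eta\big(\lambda a_i+\langle Aw-\varepsilon,A1_{D_i}\rangle\big)+C|\eta|\lambda^{1+\theta/2}+C\lambda^{1+q}+C\eta^2 .$$
Taking $\eta=\pm\lambda^{(1+q)/2}$ shows that the bracket is $O(\lambda^{1+\theta/2})$. Since $\langle\varepsilon,A1_{D_i}\rangle=(G(t^o-t))_i$, this is (12). ∎

In the rest of the paper, $e$ and $\mathcal E$ refer to $\hat u$. Put
$$\beta=-G^{-1}a,\qquad z^*=t^o+\lambda\beta,\qquad \varepsilon^\perp=g-Au_{t^o}.$$
Then $\|\varepsilon^\perp\|\le\delta$, and $\varepsilon^\perp$ is orthogonal to every $Au_z$. Let $u=u_z+e'\in\mathcal U$ with $|z-t|\le C\lambda$. Expanding the square and using $\Phi(u_z)-\Phi(u_{z^*})=a\cdot(z-z^*)+O(\lambda^2)$, we obtain
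$$\begin{aligned}\lambda\big(F(u)-F(u_{z^*})\big)={}&\tfrac12\|A(u_{z-z^*}+e')\|^2+\langle Ae',\lambda Au_\beta-\varepsilon^\perp\rangle\\&+\lambda\big(\Phi(u)-\Phi(u_z)\big)+O(\lambda^3).\end{aligned} \tag{14}$$
For $u=\hat u$, bound the first term below by its minimum over $z$, and use Proposition 1(a) and (b). This gives
$$\begin{aligned}\lambda\big(F(\hat u)-F(u_{z^*})\big)\ge{}&\tfrac12\|Ae\|^2-C\sum_i\langle Ae,A1_{D_i}\rangle^2+\lambda\Big(\int ke+\langle Ae,Au_\beta\rangle\Big)\\&+\tfrac12\lambda\mathcal E-\delta\|Ae\|-C\lambda^{2+\theta}.\end{aligned} \tag{15}$$

**3.4. The proof of Theorem 2.2.** We use a standard fact [11, Chapter 3]. A distribution in $H^{-s}$ supported on $\Gamma$ is zero if $s\le1/2$. If $1/2<s<3/2$, it is a single layer with density in $H^{1/2-s}(\Gamma)$, so that smooth single layers are dense in $V$.

By (11), $e/\lambda$ is bounded in $H^{-s}$. By Proposition 1(b), $\int_{\{d>\rho\}}|e|=O(\lambda^q)$ for each fixed $\rho$. Every weak limit point of $e/\lambda$ is therefore supported on $\Gamma$.

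(a) Here $e/\lambda\rightharpoonup0$, so $\langle Ae,A1_{D_i}\rangle=o(\lambda)$. Then (12) gives the expansion. Since $\varphi$ is concave and nondecreasing, $a=0$ if and only if $\varphi$ is constant on $[\min_i|t_i|,\infty)$.

(b) On $\mathbb R^m\times V$ define
$$Q(x,\nu)=\tfrac12\|A(u_x+\nu)\|^2+a\cdot x+\nu(k).$$
Suppose that $(\hat t-t)/\lambda\to x$ and $e/\lambda\rightharpoonup\nu$ along a subsequence. Proposition 1(a) gives
$$\liminf\ \big(F(\hat u)-F(u^\dagger)\big)/\lambda\ge Q(x,\nu).$$
For $x'\in\mathbb R^m$ and a smooth density $\nu'$, compare $\hat u$ with $u_z+e^h$, where $z=t+\lambda x'$ and $h=\lambda$. By (8) and the strong convergence of $e^h/h$, the upper limit of the same quotient is at most $Q(x',\nu'\mathcal H^1|_\Gamma)$. By density, $(x,\nu)$ minimizes $Q$.

Vary $u_x+\nu$ in the direction $1_{D_i}-\nu_i$, whose image under $A$ is orthogonal to $AV$. We get $\tilde Gx+a-\tilde b=0$. The matrix $\tilde G$ is invertible because no nonzero $u_z$ lies in $V$. This identifies the limit.

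For the disk and $A=(1-\Delta)^{-s/2}$, rotation invariance gives $\nu_1=c'\mathcal H^1|_\Gamma$. The kernel of $(1-\Delta)^{-s}$ is positive, so $c'>0$. Thus $\tilde b>0$, while $a=0$. ∎

## 4. The contrast error in CT

**4.1. Potentials of domains and thin layers.** Each $U_i$ is bounded and $\frac12$-Hölder continuous, and $\nabla U_i\in L^2$ by Plancherel's theorem. Its restriction to $\Gamma$ is smooth. This is clear on $\Gamma_j$ for $j\ne i$. For $y\in\Gamma_i$, the divergence theorem gives
$$U_i(y)=\int_{\Gamma_i}\frac{(y'-y)\cdot n(y')}{|y'-y|}\,d\mathcal H^1(y').$$
In terms of the arc length $\ell$ from $y$ to $y'$, the integrand near $\ell=0$ is $|\ell|$ times a smooth function of $(y,\ell)$. Hence the integral is smooth in $y$.

For a Lipschitz function $f$ on $\Gamma$ and a small $\rho$, define
$$\mu_f(y+rn(y))=\frac{f(y)}{2\rho\,(1+r\kappa(y))}\quad\text{for }|r|<\rho,$$
and $\mu_f=0$ elsewhere. Put $L_\rho=\log(1/\rho)$. The next lemma is proved in Appendix 6.2.

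**Lemma 4.1.** *(a)* $\ \|Re^h\|^2=2h^2\log(1/h)\int_\Gamma\nu^2+O(h^2)$.

*(b) We have $U^{\mu_f}(y+rn(y))=2L_\rho f(y)+O(1)$ for $|r|\le\rho$, and $|U^{\mu_f}|\le CL_\rho$ everywhere. In particular,*
$$\langle R\mu_f,R\mu_{f'}\rangle=2L_\rho\int_\Gamma ff'+O(1).$$

**4.2. Sparse views.** Let $A$ be as in Theorem 2.3.

**Lemma 4.2.** *Let $x_0\in\mathbb R$ and $x\in\mathbb R^m$ range over bounded sets, and put $M=\max_\Gamma|x_0k+U^{u_x}|$. Then*
$$\Big|x_0\int ke+\langle Ae,Au_x\rangle\Big|\le C\Big(\frac M{\sqrt L}+\frac1L\Big)\|Ae\|+C\lambda^{1+c}.$$

*Proof.* Let $N=\lfloor\gamma'L\rfloor$ and $\rho=2^{-N}\rho_0$. Choose $\gamma'>0$ so small that
$$\rho^{1/2},\qquad \lambda^\gamma\rho^{-n_0-1},\qquad \lambda\rho^{-n_0},\qquad \lambda^{q-1}\rho^{-2q}$$
are all $O(\lambda^c)$ for some $c>0$.

Let $v$ be a mollification of $u_x$ at scale $\rho$. Then $\|v-u_x\|_2\le C\rho^{1/2}$, so (11) gives
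$$\langle Ae,Au_x\rangle=\int e\,A^*Av+O(\lambda^{1+c}).$$
If $A=R$, then $A^*Av=U^v$. If $A=R_K$, then $A^*Av$ is a Riemann sum in the angle for $U^v$. Derivatives of $v$ of order $j$ are $O(\rho^{-j})$, so the error of this sum is $O(\rho^{-n_0-1}/K)$ in $C^{n_0}$ on bounded sets. We multiply this error by a fixed cutoff equal to one on $\Omega$ and apply (10). The quantity to be estimated is then
$$\int fe+O(\lambda^{1+c}),\qquad f=x_0k+U^v.$$

Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. Put
$$f_j=f\,\chi(2^jd/\rho_0),\qquad \bar f=\frac1N\sum_{j=1}^Nf_j .$$
Then $\bar f=f$ on $\{d\le\rho\}$ and $\|\bar f\|_{H^{n_0}}\le C\rho^{-n_0}$. Proposition 1(b) and (10) give
$$\Big|\int fe\Big|\le C\|\bar f\|_{H^{1/2}}\|Ae\|+C\lambda^{1+c}.$$
On the support of $f_j$ we have $|f|\le M+C2^{-j/2}$. Also $\|\nabla f\|_2\le C$. Therefore
$$2^j\|f_j\|_2^2+2^{-j}\|f_j\|_{H^1}^2\le C(M^2+2^{-j}).$$
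Now apply the Cauchy–Schwarz inequality to $\sum_j\widehat f_j(\xi)$ with the weights $2^j+2^{-j}(1+|\xi|^2)$. Their reciprocals sum to at most $C(1+|\xi|^2)^{-1/2}$. Hence $\|\bar f\|_{H^{1/2}}^2\le C(NM^2+1)/N^2$, which proves the lemma. ∎

*Proof of Theorem 2.3.* The left side of (15) is nonpositive. Lemma 4.2 therefore gives, for large $\alpha$,
$$\tfrac14\|Ae\|^2\le C(\lambda L^{-1/2}+\delta)\|Ae\|+C\lambda^{2+c}.$$
So $\|Ae\|\le C(\lambda L^{-1/2}+\delta)$. Lemma 4.2 and (12) now prove the upper bound.

For the disk we have $\delta=0$, $\beta=0$ and $z^*=t$. Take $\nu=-1$ and $z=t$ in (8). The function $e^h$ is radial about the center of the disk, so $\|Ae^h\|=\|Re^h\|$. By Lemma 4.1(a),
$$\lambda\big(F(u^\dagger+e^h)-F(u^\dagger)\big)\le Ch^2\log(1/h)-c\lambda h .$$
If $h$ is a small multiple of $\lambda/L$, the right side is at most $-c\lambda^2/L$. By Lemma 4.2, the first two terms on the right of (15) add up to at least $-C\lambda^{2+c}$. It follows that $\int ke\le-c\lambda/L$.

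Both $k$ and $U_1$ are positive constants on $\Gamma$. Choose $x_0<0$ with $x_0k+U_1=0$ there. Lemma 4.2 with $M=0$ gives
$$\langle Ae,A1_{D_1}\rangle=|x_0|\int ke+O(\lambda L^{-3/2})\le-c\lambda/L .$$
The lower bound follows from (12). ∎

**4.3. Complete data.** Now let $A=R$. To find the exact constant, we must confine $e$ to a layer whose width is $\lambda$ up to logarithmic factors. Set
$$\Lambda=L^{6/(1-p)},\qquad \rho=\lambda\Lambda,$$
so that $L_\rho=L+O(\log L)$.

**Lemma 4.3.** *We have $\|e\|_1\le C(\|Re\|+\mathcal E)$ and $\int_{\{d>\rho\}}|e|\le C\lambda L^{-2}$.*

*Proof.* Let $0<\eta<1$. We treat large and small values of $e$ separately.

*Large values.* If $e\ge\eta$ on a set $B$ of finite perimeter, then
$$\int_Be\le C\big(\operatorname{Per}(B)/\eta\big)^{1/2}\|Re\|. \tag{16}$$
To see this, assume $|B|>0$. Let $\psi$ be a mollification of $1_B$ at scale $r=\eta|B|/(2\|e\|_\infty\operatorname{Per}(B))$. Then $\|\psi-1_B\|_1\le r\operatorname{Per}(B)$, so $\int\psi e\ge\frac12\int_Be$. Moreover,
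$$\int|\xi||\widehat\psi|^2\le C|B|/r\le C\operatorname{Per}(B)/\eta .$$
Now (16) follows from (1). The same estimate holds for $-e$.

*Small values.* We claim that
$$\int\min(|e|,2\eta)\le C\eta^{1-p}(\mathcal E+\|e\|_1). \tag{17}$$
Let $v=\min(e_+,2\eta)$ or $v=\min(e_-,2\eta)$. On each normal segment entering $E_j$ from $\Gamma$,
$$\int_0^{\rho_0}v\,dr\le\int_{\rho_0}^{2\rho_0}v\,dr+\int_{(0,2\rho_0)}r\,d|v'| .$$
The function $v$ vanishes on a fixed fraction of $E_j\cap\{d>\rho_0\}$, where $E_0$ is again cut off by a large disk. The Poincaré inequality on this set and the last display give $\int_{E_j}v\le C\int_{E_j}d\,|Dv|$. The jumps of $v$ in $E_j$ are at most $\min([\hat u],2\eta)\le C\eta^{1-p}\varphi([\hat u])$. So (17) follows from Proposition 1(e), applied with radius $\rho_0$.

*The first bound.* Fix $\eta$ so small that $C\eta^{1-p}\le1/2$ in (17). Since $e$ is bounded in $BV$, there are levels in $(\eta,2\eta)$ at which the superlevel sets of $\pm e$ have bounded perimeter. Then (16) and (17) prove the first bound. In particular $\|e\|_1\le C\lambda$, by (11).

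*The second bound.* Take $\eta=\Lambda^{-1/3}$ and $v=e\min(d/\rho,1)$. By Proposition 1(e),
$$|Dv|(\mathbb R^2)\le C(\mathcal E+\|e\|_1/\rho)\le C/\Lambda .$$
Hence some set $B=\{v>\eta'\}$ with $\eta<\eta'<2\eta$ has perimeter at most $C/(\Lambda\eta)$. It contains $\{e>2\eta,\ d>\rho\}$, and $e\ge\eta$ on it. We apply (16), argue likewise for $-e$, and add (17). Since $p>1/2$, the result is
$$\int_{\{d>\rho\}}|e|\le C\lambda\big(\Lambda^{-1/6}+\Lambda^{-(1-p)/3}\big)\le C\lambda L^{-2}.\qquad∎$$

*Proof of Theorem 2.4.* Let $f$ be $\frac12$-Hölder continuous on $\overline\Omega$, with Lipschitz restriction to $\Gamma$. This covers $f_0$, the $U_i$, and all Lipschitz functions. By Lemma 4.1(b), the function $f-U^{\mu_f}/(2L_\rho)$ is $O(1/L)$ on $\{d\le\rho\}$ and is bounded on $\Omega$. So (1) and Lemma 4.3 give
$$\int fe=\frac{\langle Re,R\mu_f\rangle}{2L_\rho}+O\Big(\frac{\|Re\|+\mathcal E}{L}+\frac\lambda{L^2}\Big). \tag{18}$$
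Put $e_0=-\lambda\mu_{f_0}/(2L_\rho)$. By Lemma 4.1(b), $\|R\mu_f\|\le C\sqrt L$ and
$$\tfrac12\|Re_0\|^2=\frac{\lambda^2}{4L}\int_\Gamma f_0^2+O(\lambda^2L^{-3/2}).$$

*Lower bound for the energy.* Note that $f_0=k+U^{u_\beta}$. Insert (18), for $f=f_0$ and $f=U_i$, into (15). Using $\delta\le C_0\lambda/L$ and $\mathcal E\le C\lambda$, we find
$$\begin{aligned}\lambda\big(F(\hat u)-F(u_{z^*})\big)\ge{}&\tfrac12\|R(e-e_0)\|^2-\tfrac12\|Re_0\|^2+\tfrac14\lambda\mathcal E\\&-C\Big(\frac{\|Re\|^2+\lambda\|Re\|}{L}+\frac{\lambda^2}{L^2}\Big).\end{aligned}$$

*Upper bound for the energy.* Take the competitor $u_{z^*}+e^h$ with $\nu=-f_0|_\Gamma$ and $h=\lambda/(2L)$. By (14), (8), (9) and Lemma 4.1(a),
$$\begin{aligned}\lambda\big(F(\hat u)-F(u_{z^*})\big)&\le\big(h^2\log(1/h)-\lambda h\big)\int_\Gamma f_0^2+C\lambda^2L^{-3/2}\\&\le-\frac{\lambda^2}{4L}\int_\Gamma f_0^2+C\lambda^2L^{-3/2}.\end{aligned}$$

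The leading terms of the two bounds agree. Since $\|Re\|\le\|R(e-e_0)\|+C\lambda L^{-1/2}$, comparing them gives
$$\|R(e-e_0)\|\le C\lambda L^{-3/4},\qquad \mathcal E\le C\lambda L^{-3/2}.$$
Returning to (18), we obtain
$$\int fe=\frac{\langle Re_0,R\mu_f\rangle}{2L_\rho}+O(\lambda L^{-5/4})=-\frac\lambda{2L}\int_\Gamma f_0f+O(\lambda L^{-5/4}).$$
This proves (4). For $f=U_i$ the left side equals $\langle Re,R1_{D_i}\rangle$, so (12) gives (3). ∎

## 5. Conclusion

We determined the asymptotic contrast error of the box-constrained model (2) for non-Lipschitz potentials and images with disjoint smooth edges. Up to smoothing order $1/2$, truncation is exactly the condition under which the model matches an oracle with known edges to first order. Beyond that order, truncation can leave a first-order bias. CT lies on the borderline. There truncation reduces the bias by a factor of order $\log\alpha$, even with sparse views, and the remaining error for complete data is an explicit curvature integral.

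The results concern global minimizers of the continuum model and noise of finite norm. They do not cover corners and junctions, white noise, Lipschitz potentials, or the output of a particular algorithm. The exact constant for sparse views also remains open.

## 6. Appendix

**6.1. The proof of Lemma 3.2.** For an operator of order $s$, (10) is the duality between $H^s$ and $H^{-s}$.

Let $A=R_K$ and $\Omega\subset B(0,r_0)$. For real $\varpi$, the function
$$\vartheta\mapsto|\widehat w(\varpi\cos\vartheta,\varpi\sin\vartheta)|^2=\iint w(x)w(x')\,e^{-i\varpi(x-x')\cdot(\cos\vartheta,\sin\vartheta)}dx\,dx'$$
is $\pi$-periodic and extends to an entire function. If $|\varpi|\le K/(3r_0)$, the extension is bounded by $e^K\|w\|_1^2$ on $|\operatorname{Im}\vartheta|\le1$. Its coefficient of $e^{2ij\vartheta}$ is then at most $e^{K-2|j|}\|w\|_1^2$. The rectangle rule with the $K$ nodes $\vartheta_j$ therefore has error at most $Ce^{-K}\|w\|_1^2$.

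Integrating in $\varpi$ and using the Fourier slice theorem, we get
$$\int_{|\xi|\le K/(3r_0)}\frac{|\widehat w|^2}{|\xi|}\,d\xi\le2\pi\|R_Kw\|^2+CKe^{-K}\|w\|_1^2 .$$
By the Cauchy–Schwarz inequality, these frequencies contribute to $\int fw$ at most the right side of (10). The other frequencies contribute at most
$$C\|w\|_1\int_{|\xi|>K/(3r_0)}|\widehat f|\le CK^{1-n_0}\|f\|_{H^{n_0}}\|w\|_1 .$$
It suffices to take $n_0\ge1+2/\gamma$. ∎

**6.2. The proof of Lemma 4.1.** Let $x=y+rn(y)$ with $|r|\le\rho$, and let $r'$ be a function on $\Gamma$ with $\|r'\|_{C^1}\le\rho$. Suppose that $\Delta=|r-r'(y)|>0$. We claim that, for Lipschitz $f$,
$$\int_\Gamma\frac{f(y')\,d\mathcal H^1(y')}{|x-y'-r'(y')n(y')|}=\big(2f(y)+O(\rho)\big)\log\frac1\Delta+O(1). \tag{19}$$

Let $\ell$ be the signed arc length from $y$ to $y'$, and fix a small $\ell_0$. The other curves and the arc $|\ell|>\ell_0$ contribute $O(1)$. For $|\ell|\le\ell_0$, the differential of the normal coordinate map is within $O(\rho+|\ell|)$ of a fixed orthogonal matrix. Also $|r'(y')-r'(y)|\le\rho|\ell|$. So the denominator in (19) equals
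$$(\ell^2+\Delta^2)^{1/2}\big(1+O(\rho+|\ell|)\big).$$
The claim follows because $f(y')=f(y)+O(|\ell|)$ and
$$\int_{-\ell_0}^{\ell_0}(\ell^2+\Delta^2)^{-1/2}d\ell=2\log(1/\Delta)+O(1).$$

For (a), express both factors of $\|Re^h\|^2=\int e^hU^{e^h}$ by (9), with parameters $\sigma$ and $\sigma'$. Apply (19) with $\rho=Ch$ and $\Delta=h|\nu(y)||\sigma-\sigma'|/|z_i|$. The estimate follows since $\nu\log|\nu|$ is bounded and $\log|\sigma-\sigma'|$ is integrable.

For (b), average (19) over constant functions $r'\in(-\rho,\rho)$. The global bound follows from $\int_{B(x,r)}|\mu_f|\le C\min(r^2/\rho,\,r,\,1)$. The formula for the inner product follows from (1). ∎
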